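# Influence Maximization from Samples with Correlated Seeds: The Price of Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose $k$ seeds in an unknown network from passively observed cascades. Constant-factor approximations are known when the logged seeds are negatively correlated and the edges are deterministic, and when the seeds are independent and the edges are probabilistic. We settle the remaining case, in which the seeds are negatively correlated and the edges are probabilistic. Under the assumptions that suffice for deterministic edges, the optimal ratio for probabilistic coverage is exactly $1/k$. We then determine which seed distributions are hard. For every strongly Rayleigh distribution with at most $k$ expected seeds, the optimal ratio is $\Theta(1/\kappa)$, where $\kappa$ measures the groups of nodes that receive an almost fixed number of seeds. A polynomial-time algorithm attains this ratio without knowing the distribution. On arbitrary independent cascade networks it loses at most a further logarithmic factor, and it attains a constant ratio if there is at most one such group, even when the network is not identifiable.

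**Keywords:** Optimization from Samples, Influence Maximization, Probabilistic Coverage, Negative Dependence.

## 1 Introduction

Influence maximization asks for $k$ seed nodes that activate as much of a network as possible (Kempe et al., 2003). Its bipartite case, probabilistic coverage, models the placement of advertisements and recommendations. If the edge probabilities are known, the greedy algorithm gives a constant-factor approximation. Often the learner has only a log of earlier campaigns, whose seeds were chosen by someone else.

The logged objective values are not enough to optimize even a deterministic coverage function (Balkanski et al., 2017). Chen et al. (2020) showed that a constant ratio becomes possible when the log also records which nodes were covered. They require that the seed sets are feasible, that every node is seeded with inverse-polynomial probability, and that the seeds are negatively correlated. They asked whether probabilistic coverage can be optimized from such samples. Zhang et al. (2021) obtained a constant ratio for probabilistic edges when every node is seeded independently, and left the removal of independence from their method open. Independence is restrictive, since it already fails for a campaign that draws exactly $k$ seeds at random.

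In this paper, we allow both dependent seeds and probabilistic edges. A new obstacle then appears. Suppose that every campaign places one seed in each of $k$ regions, and that the audience responds weakly to all nodes of one region. No amount of data reveals which region it is. We show that for a broad class of negatively dependent distributions, such *quotas* are the only obstacle, and we determine their cost.

Our results are the following.

- Under the three assumptions of Chen et al. (2020), the optimal ratio for probabilistic coverage is $1/k$. The same ratio is achievable with no assumption on correlations.
- We define a *quota index* $\kappa$ from the covariances of the seeds. For every distribution in a class that includes the strongly Rayleigh distributions with at most $k$ expected seeds, we achieve ratio $1/(7\kappa)$ for probabilistic coverage, and we prove an upper limit of $7/\kappa$. The sample sizes in the two statements are polynomially related.
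- On arbitrary networks with $n$ nodes, we achieve ratio $\Omega(1/(\kappa\log(4n/k)))$. If at most one group has a quota, the ratio is $1/7$.
- The main tool is an inequality that bounds the variance of a seed count by the exchange probabilities at any *single* set in the support.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes the algorithm, Section 5 states the guarantees, and Section 6 works through examples. Section 7 concludes, and the appendix contains the proofs.

## 2 Related Work

Optimization from samples was introduced by Balkanski et al. (2017). The works closest to ours are Chen et al. (2020) and Zhang et al. (2021). Both combine a solution for an estimated network with a logged seed set, which takes care of nodes that are nearly always active. We use this idea too. Their estimators rely on deterministic edges and on independent seeds, respectively. Table 1 compares the guarantees.

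A second line of work estimates the network or its influence function (Netrapalli and Sanghavi, 2012; Narasimhan et al., 2015). Our guarantees also hold when the network cannot be recovered. Spaeh et al. (2026) optimize over sampled graphs on which any seed set can be evaluated, whereas each of our samples shows the outcome of one seed set. Passing lower confidence bounds to an approximation algorithm, as we do in one step, follows the pessimistic approach to offline combinatorial bandits (Liu et al., 2025).

We take the theory of negative dependence from Borcea et al. (2009). Mixing results for exchange walks (Feder and Mihail, 1992; Anari et al., 2016) bound a variance by an *average* of exchange probabilities. Our argument needs all cuts to be controlled at the same set, so we prove a pointwise bound.

**Table 1.** Guarantees from samples that reveal the activated nodes.

| | Our work | Our work | Chen et al. (2020) | Zhang et al. (2021) |
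|---|---|---|---|---|
| Edges | Probabilistic | Probabilistic | Deterministic | Probabilistic |
| Seeds | Negatively correlated | Strongly Rayleigh | Negatively correlated | Independent |
| Coverage | $1/k$, tight | $\Theta(1/\kappa)$, tight for each distribution | Constant | Constant |
| General networks | $\Theta(1/k)$ | $\Omega(1/(\kappa\log(4n/k)))$ | Not treated | Constant |

## 3 Problem Formulation

There is a set $V$ of $n\ge2$ nodes, a set $L\subseteq V$ of $m$ *candidates*, a set $R\subseteq V$ of *targets*, and a budget $1\le k\le m$. Each pair $(u,v)\in L\times V$ has an unknown probability $p_{uv}$, with the convention $p_{uu}=1$. The *live graph* contains each edge $(u,v)$ independently with probability $p_{uv}$. For $T\subseteq L$, let $\sigma(T)$ be the expected number of targets reachable from $T$, and let $\mathrm{OPT}=\max_{|T|\le k}\sigma(T)$.

*Influence maximization* in the independent cascade model is the case $L=R=V$. *Probabilistic coverage* is the case in which $L$ and $R$ partition $V$ and there are no edges between distinct candidates.

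The learner receives $N$ independent cascades. Cascade $t$ has a seed set $S_t\subseteq L$, drawn from an unknown distribution $D$, and an independent live graph. The learner sees $S_t$ and the activation time of every node, which is its distance from $S_t$. It does not see the edges. It must output a set $\hat T\subseteq L$ with $|\hat T|\le k$.

For a vector $x$ we write $x(S)=\sum_{u\in S}x_u$. The *hazard* of an edge is $\theta_{uv}=-\ln(1-p_{uv})\in[0,\infty]$. Given the seeds $S$, node $v$ is still inactive after one step with probability
$$g_v(S)=\exp\Big(-\sum_{u\in S}\theta_{uv}\Big).$$

We make two assumptions on $D$ and none on the network. The first says that the logged campaigns respect the budget on average.

**Assumption 1.** $\mathbb E_{S\sim D}|S|\le k$.

The second expresses negative dependence. A distribution $\tilde D$ on subsets of a finite set is *Rayleigh* if, for every real vector $h$, the membership indicators have pairwise nonpositive covariances under the distribution proportional to $\tilde D(S)e^{h(S)}$.

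**Assumption 2.** There is a set $\tilde L\supseteq L$ with $|\tilde L|\le2n$, and a Rayleigh distribution $\tilde D$ on subsets of $\tilde L$ of one common size, such that $D$ is the law of $\tilde S\cap L$ for $\tilde S\sim\tilde D$.

A distribution is *strongly Rayleigh* if $\sum_SD(S)\prod_{u\in S}z_u\neq0$ whenever all $z_u$ lie in the open upper half-plane. Examples include product distributions, determinantal processes, their fixed-size versions, and stratified uniform sampling. Borcea et al. (2009) prove that strongly Rayleigh distributions are Rayleigh and negatively associated. They also prove that each one on $m$ elements is the projection of a fixed-size strongly Rayleigh distribution on $2m$ elements (their Theorem 4.2). Hence all of them satisfy Assumption 2.

Let $X_u=\mathbf 1\{u\in S\}$ for $u\in L$. Introduce an extra vertex $0$ with $X_0=-|S|$, and put $c_{uw}=-\mathrm{Cov}(X_u,X_w)$ for distinct $u,w\in L\cup\{0\}$. These variables sum to zero, so for every $K\subseteq L$,
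$$\mathrm{Var}\,|S\cap K|=\sum_{u\in K}\ \sum_{w\in(L\cup\{0\})\setminus K}c_{uw}.\tag{1}$$
Under Assumption 2 every $c_{uw}$ is nonnegative, because $X_0$ differs from $|\tilde S\setminus L|$ by a constant.

**Definition 1.** For $\lambda\in(0,1]$, let $G_\lambda$ be the graph on $L\cup\{0\}$ that joins $u$ and $w$ when $c_{uw}\ge\lambda$. Its *blocks* are the connected components that do not contain $0$. The *quota index* is
$$\kappa_\lambda=1+\frac1k\sum_{\text{blocks }A}\min\{|A|,k\}.$$

By (1), each block receives an almost fixed number of seeds when $\lambda$ is small. Adding edges to the graph increases neither the index nor the number of blocks.

## 4 Learning Algorithm

We call the algorithm Hedged Pessimistic Greedy (HPG). Given $\lambda$ and an accuracy $\varepsilon\in(0,1)$, it sets
$$\gamma=\frac{\varepsilon}{20n^4},\quad \tau=\frac{\lambda}{20n^2},\quad \zeta=\frac{\gamma^5}{5n^2},\quad \eta=\Big(\frac{\gamma^2\tau\zeta^2}{32n^4}\Big)^2,\quad \Lambda=\ln\frac1\eta .$$
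Let $Y_{tv}$ indicate that $v$ is inactive after the first step of cascade $t$, and define the convex function
$$\hat Q_v(x)=\frac1N\sum_{t=1}^N\big(Y_{tv}\,x(S_t)+e^{-x(S_t)}\big).$$
This is the matching loss (Auer et al., 1996) for the exponential link. Let $\mathrm{trim}(T)$ be $T$ if $|T|\le k$, and a uniformly random $k$-subset of $T$ otherwise.

**Algorithm 1: HPG**

1. **Find the blocks.** Let $\hat G$ join the pairs whose empirical value of $c_{uw}$ is at least $\lambda/2$. Let $U$ be the union of its blocks with at most $k$ nodes, and let $\mathcal A$ be the family of its other blocks. If $\hat G$ has only one block, reset $\mathcal A=\emptyset$.
2. **Certify edges.** For each $u\in L$ and $v\in V$, find $x^{u,v}\in[0,\Lambda]^L$ that minimizes $\hat Q_v(x)+(4\eta/\gamma)x_u$ to within $\eta$. Set
$$\theta^-_{wv}=\max\Big\{0,\ \min_{u\in L}x^{u,v}_w-\gamma\Big\}.$$
Let $p^-$, $\sigma^-$ and $\mathrm{OPT}^-$ refer to the network with these hazards. Let $C(T)$ be the random set reachable from $T$ in its live graph.
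3. **Optimize.** Find a $k$-set $T_0$ with $\sigma^-(T_0)\ge\mathrm{OPT}^-/2-\gamma$.
4. **Hedge.** Build a list $\mathcal H$ as follows.
   - For probabilistic coverage, include one arbitrary $k$-subset $H_A$ of each $A\in\mathcal A$. Put $\omega=2$.
   - Otherwise, for each $A\in\mathcal A$ and $s=0,\dots,J_A:=\lceil\log_2(|A|/k)\rceil$, include a $k$-set $H_{A,s}$ that attains at least half the maximum over $k$-sets of
   $$\phi_{A,s}(T)=\mathbb E\min\{1,\ 2^s|C(T)\cap A|/|A|\}.$$
   Put $\omega=8$.
5. **Output** one of the following, with probability proportional to its weight:
   - $\mathrm{trim}(S_t)$ for a uniformly random $t$, with weight $2$;
   - $T_0$, with weight $4$;
   - $\mathrm{trim}(U)$, with weight $\max\{1,|U|/k\}$;
   - a member of $\mathcal H$, each with weight $\omega$.

The penalty in Step 2 pushes one hazard as low as the data allow, so the certified network underestimates the true one. Step 4 covers influence that the data cannot assign to any particular block.

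Step 2 is smooth convex minimization over a box. The objectives in Steps 3 and 4 are monotone and submodular, and those of Step 4 have maximum at least $1/n$. Greedy maximization with simulated values therefore meets the requirements with high probability (Nemhauser et al., 1978; Kempe et al., 2003). Thus HPG runs in polynomial time.

## 5 Approximation Analysis

Theorems 1–3 hold under Assumptions 1 and 2 whenever $N\ge N_0$, for a fixed polynomial $N_0$ in $n$, $1/\lambda$, $1/\varepsilon$ and $\log(1/\delta)$. Their conclusions hold with probability at least $1-\delta$ over the cascades and simulations. The expectation of $\sigma(\hat T)$ is over Step 5.

We begin with the structural result behind all the guarantees. It describes what the certified network can miss.

**Theorem 1.** *With probability at least $1-\gamma$ over a fresh set $B\sim D$, there is a set $W\subseteq L$ with $|W|\le|B|$ such that every $v\in V$ satisfies one of the following.*

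*(a) $g_v(B)\le\gamma$.*

*(b) $p^-_{wv}\ge1-\gamma$ for some $w\in W$.*

*(c) There are numbers $r_{A,v}\in[0,\infty)$, $A\in\mathcal A$, such that for all $u\in L\setminus U$ with $u\ne v$,*
$$\big|p_{uv}-(1-e^{-\theta^-_{uv}-r_{uv}})\big|\le2\gamma .$$
*Here $r_{uv}=r_{A,v}$ if $u\in A\in\mathcal A$, and $r_{uv}=0$ otherwise.*

In case (c), the hazards into $v$ from outside $U$ are learned up to one constant per block. In cases (a) and (b) they may be impossible to learn. However, the single set $B\cup W$, whose size is at most $2|B|$, activates all such nodes with high probability.

### 5.1 Guarantees for HPG

For probabilistic coverage, the loss is linear in the quota index.

**Theorem 2.** *For every probabilistic coverage instance,*
$$\mathbb E\,\sigma(\hat T)\ge\frac{\mathrm{OPT}-\varepsilon}{7\kappa_\lambda}.$$

In a general network, a cascade can reach more nodes of a block than we can seed directly. HPG therefore hedges over the number of nodes that need to be reached.

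**Theorem 3.** *For every network,*
$$\mathbb E\,\sigma(\hat T)\ge\frac{\mathrm{OPT}-\varepsilon}{8\kappa_\lambda\log_2(4n/k)}.$$
*If $G_\lambda$ has at most one block, then $\mathbb E\,\sigma(\hat T)\ge(\mathrm{OPT}-\varepsilon)/7$.*

When $\mathrm{OPT}\ge1$, as always holds in influence maximization, these guarantees are multiplicative.

### 5.2 Impossibility Results

Here the expectation is over both the cascades and the algorithm. The algorithm may know $D$ and have unlimited running time. First, Theorem 2 is tight for each distribution.

**Theorem 4.** *Fix any $D$, $k$ and $\lambda$, and let $N\le1/(\lambda m^3)$. For every algorithm there is a probabilistic coverage instance with $2km$ targets and $\mathrm{OPT}\ge1$ on which*
$$\mathbb E\,\sigma(\hat T)\le\frac{7}{\kappa_\lambda}\mathrm{OPT}.$$

Consider a family of distributions satisfying Assumptions 1 and 2, and coverage instances with $\mathrm{OPT}\ge1$. Theorems 2 and 4 show that polynomially many samples give a constant ratio if and only if $\kappa_\lambda=O(1)$ for some inverse-polynomial $\lambda$.

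Finally, we return to the assumptions of Chen et al. (2020). They require that $|S|\le k$ always, that every $\Pr(u\in S)$ is at least inverse-polynomial, and that for disjoint $I,J\subseteq L$,
$$\Pr(S\cap(I\cup J)=\emptyset)\le\Pr(S\cap I=\emptyset)\Pr(S\cap J=\emptyset).$$

**Theorem 5.** *(i) Under the first two assumptions alone, there is a polynomial-time algorithm for all networks whose output has expected value at least $\mathrm{OPT}/k-\varepsilon$, with high probability over the cascades.*

*(ii) For every $k$ there is a strongly Rayleigh distribution satisfying all three assumptions with the following property. For every $\varepsilon\in(0,1)$, every $N$ and every algorithm, some probabilistic coverage instance with $\mathrm{OPT}\ge1$ has $\mathbb E\,\sigma(\hat T)\le(1+\varepsilon)\mathrm{OPT}/k$.*

*(iii) For even $k$, the same distribution limits the ratio to $7/k$ for influence maximization on $k^2$ nodes.*

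## 6 Illustrative Results

**A fixed budget.** Let $S$ be a uniform $k$-subset of $m>k$ candidates. For distinct candidates,
$$c_{uw}=\frac{k(m-k)}{m^2(m-1)}\ge m^{-2}.$$
There is one block at $\lambda=m^{-2}$, so HPG has a constant ratio on every network.

**Regional quotas.** Split $L$ into $r$ regions with at least $k$ nodes each. Independently in each region, seed a uniform nonempty proper subset of prescribed size, using at most $k$ seeds in total. Then $\kappa_\lambda=r+1$ for all $\lambda\le m^{-2}$. The optimal ratio for coverage is $\Theta(1/r)$, and additional samples do not improve its order.

**Seeds that decline.** Start from a strongly Rayleigh set $S'$ with $\mathbb E|S'|\le k$, and delete each seed independently with probability $q\in(0,1/2]$. This substitutes $q+(1-q)z_u$ for $z_u$, so the result is strongly Rayleigh. Moreover,
$$c_{u0}=(1-q)^2\,\mathrm{Cov}(\mathbf 1\{u\in S'\},|S'|)+q(1-q)\Pr(u\in S')\ge\tfrac q2\Pr(u\in S').$$
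If $q$ and all the marginals are at least inverse-polynomial, there are no blocks at an inverse-polynomial $\lambda$. A very small dropout rate thus restores a constant ratio.

**An unidentifiable network.** Take $k\ge2$ regions of $k$ nodes, and one more region containing a single node $z$. Omit one region uniformly at random and seed a uniform node in each of the others. This distribution is strongly Rayleigh and has one block for $\lambda\le(k(k+1))^{-2}$, so HPG has a constant ratio.

Now suppose that $p_{zv}=1$. The outcome at $v$ is informative only when $z$ is omitted, and then every other region has exactly one seed. If $v$ responds equally to all nodes of one region, the data cannot reveal which. Case (b) of Theorem 1 handles this situation.

## 7 Conclusion

Negative correlation does not suffice for a constant approximation from samples once the edges are probabilistic. For strongly Rayleigh seeds, one statistic of the covariance matrix determines the optimal ratio for probabilistic coverage up to a constant factor. We have not optimized the constants or the degree of the sample bound. For general networks with several blocks, we do not know whether the logarithm in Theorem 3 can be removed by using the later steps of the cascades.

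## 8 Appendix

### 8.1 Preliminaries

We use two standard facts.

**Fact 1.** Let $f$ be monotone and submodular with $f(\emptyset)=0$. If $b\ge1$ and $|T|\le bk$, then
$$f(T)\le b\,\mathbb Ef(\mathrm{trim}(T))\le b\max_{|T'|\le k}f(T').$$
This holds because the expected marginal gains along a random ordering of $T$ are nonincreasing.

**Fact 2** (Harris, 1960). Two nondecreasing functions of finitely many independent Bernoulli variables have nonnegative covariance.

Write $\bar\sigma(T)=\mathbb E\,\sigma(\mathrm{trim}(T))$.

**Lemma 1.** *There is a polynomial $N_0$ such that, for $N\ge N_0$, the following hold with probability at least $1-\delta$.*

1. *$G_\lambda\subseteq\hat G\subseteq G_{\lambda/4}$.*
2. *$\frac1N\sum_t\bar\sigma(S_t)\ge\mathbb E_D\,\bar\sigma(S)-\gamma$, and Steps 3 and 4 meet their requirements.*
3. *$\theta^-_{uv}\le\theta_{uv}$ for all $u,v$, and every $x=x^{u,v}$ satisfies*
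$$\mathbb E_D\big(g_v(S)-e^{-x(S)}\big)^2\le\frac{\gamma\tau\zeta^2}{2n^4}.\tag{2}$$

*Proof.* Items 1 and 2 follow from Hoeffding's inequality and the greedy guarantee.

For item 3, let $Q_v=\mathbb E\hat Q_v$. On $[0,\Lambda]^L$, each summand of $\hat Q_v$ lies in $[0,n\Lambda+1]$ and is $1$-Lipschitz in the $\ell_1$ norm. Apply Hoeffding's inequality on a grid of spacing $\eta/(4n)$. With polynomially many samples, $|\hat Q_v-Q_v|\le\eta$ on the whole box for all $v$, with the required probability.

Fix $v$ and omit it from the notation. Put $g_x(S)=e^{-x(S)}$ and $Q^*=\mathbb E[g-g\ln g]$, where $0\ln0=0$. Since $y\ln y$ is $1$-strongly convex on $[0,1]$,
$$Q(x)-Q^*=\mathbb E\big[g\ln(g/g_x)-g+g_x\big]\ge\tfrac12\mathbb E(g-g_x)^2.\tag{3}$$
Let $\bar\theta_u=\min\{\theta_u,\Lambda\}$. For each $S$, either $g_{\bar\theta}=g$ or $g\le g_{\bar\theta}\le\eta$. Hence $Q(\bar\theta)-Q^*\le\eta$. Comparing $x=x^{u,v}$ with $\bar\theta$ in Step 2 gives
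$$Q(x)-Q^*+\frac{4\eta}{\gamma}x_u\le\frac{4\eta}{\gamma}\bar\theta_u+4\eta .$$
As $Q(x)\ge Q^*$, we get $x_u\le\theta_u+\gamma$, and so $\theta^-_u\le\theta_u$. As $x_u\ge0$ and $\Lambda\le\eta^{-1/2}$, we also get $Q(x)-Q^*\le8\sqrt\eta/\gamma$. With (3) and the definition of $\eta$, this proves (2). ∎

The proofs of Theorems 1–3 take place on the event of Lemma 1.

### 8.2 Proof of Theorem 1

We write $B-i+j$ for the *exchange* that removes $i\in B$ and adds $j\notin B$. The next lemma says that if a count fluctuates, then every set in the support has a reasonably likely exchange that changes the count.

**Lemma 2.** *Let $\tilde D$ be a Rayleigh distribution on sets of one common size. Let $\tilde D(B)>0$, and let $K$ be any subset of the ground set. Put*
$$a_+=\sum_{i\in B\setminus K,\ j\in K\setminus B}\frac{\tilde D(B-i+j)}{\tilde D(B)},$$
*and define $a_-$ in the same way for the complement of $K$. If $a_++a_-\le1/2$, then*
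$$\mathrm{Var}_{\tilde D}|S\cap K|\le4(a_++a_-).$$

*Proof.* Let $\Delta=|S\cap K|-|B\cap K|$, and let $\mathbb E_h$ refer to the distribution proportional to $\tilde D(S)e^{h(S)}$. Then
$$\frac{\partial}{\partial h_u}\mathbb E_h\Delta=\mathrm{Cov}_h(X_u,\Delta).$$
This is nonpositive for $u\notin K$. It is nonnegative for $u\in K$, because $\Delta$ equals a constant minus $|S\setminus K|$.

Start at $h=s\mathbf 1_K$, where $s\in\mathbb R$. Send $h_u$ to $+\infty$ on $K\cap B$, and to $-\infty$ outside $K\cup B$. This does not decrease $\mathbb E_h\Delta$. The limit is the distribution $P_s$ proportional to $\tilde D(S)e^{s\Delta}$ on the family
$$\{S:\ K\cap B\subseteq S\subseteq K\cup B\},$$
which contains $B$. With $\mu(s)=\mathbb E_{P_s}\Delta$, we therefore have $\mathbb E_{s\mathbf 1_K}\Delta\le\mu(s)$.

On this family, $\Delta=\sum_{j\in K\setminus B}X_j$. Pairwise covariances remain nonpositive in the limit, so
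$$\mu'(s)=\mathrm{Var}_{P_s}\Delta\le\mu(s).$$
Thus $e^{-s}\mu(s)$ is nonincreasing. Among the sets of size $|B|$ in the family, only $B$ has $\Delta=0$, and those with $\Delta=1$ are exactly the exchanges counted by $a_+$. Hence $e^{-s}\mu(s)\to a_+$ as $s\to-\infty$. It follows that
$$\frac{d}{ds}\ln\mathbb E_{\tilde D}e^{s\Delta}=\mathbb E_{s\mathbf 1_K}\Delta\le a_+e^s .$$
Integrating over $[0,1]$ gives $\mathbb Ee^{\Delta}\le e^{(e-1)a_+}$. The same argument for the complement gives $\mathbb Ee^{-\Delta}\le e^{(e-1)a_-}$. Finally, $\Delta^2\le e^\Delta+e^{-\Delta}-2$, and $e^y-1\le2y$ on $[0,1]$. So $\mathbb E\Delta^2\le4(a_++a_-)$. ∎

Draw $\tilde B\sim\tilde D$ and let $B=\tilde B\cap L$. Extend all hazard vectors and all $x^{u,v}$ by zero to $\tilde L\setminus L$ and to the vertex $0$. Call an exchange *likely* if $\tilde D(\tilde B-i+j)\ge\tau\tilde D(\tilde B)$. Every subset of $\tilde L$ has at most $n^2$ exchanges.

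**Step 1: the estimates are accurate near $\tilde B$.** Call a set $S$ *inaccurate* if $|g_v(S)-e^{-x^{u,v}(S)}|>\zeta$ for some $u,v$. By (2) and Markov's inequality, the inaccurate sets have total probability at most $\gamma\tau/(2n^2)$.

Each inaccurate $S$ is a likely exchange of at most $n^2$ sets, each of probability at most $\tilde D(S)/\tau$. Therefore, except with probability
$$\Big(1+\frac{n^2}{\tau}\Big)\frac{\gamma\tau}{2n^2}\le\gamma,$$
the set $\tilde B$ and all its likely exchanges are accurate. Fix such a $\tilde B$.

**Step 2: likely exchanges connect each block.** Define a graph $\Gamma$ on $L\cup\{0\}$ with an edge $\{i,j\}$ for each likely exchange. Here all elements of $\tilde L\setminus L$ are identified with $0$, and loops are discarded.

Let $K$ be a component of $\Gamma$ that does not contain $0$. No exchange across $K$ is likely, so Lemma 2 gives
$$\mathrm{Var}\,|S\cap K|\le4n^2\tau<\lambda/4.$$
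By (1) and the nonnegativity of the $c_{uw}$, no edge of $\hat G\subseteq G_{\lambda/4}$ leaves $K$. Hence every component of $\hat G$ lies in a component of $\Gamma$. In particular, no node of $L\setminus U$ is isolated in $\Gamma$.

**Step 3: few nodes are needed for these connections.** Take a spanning tree of each component of $\Gamma$. Let $W$ consist of the nodes of $L\setminus B$ that have degree at least two in this forest. All their neighbors lie in $B\cup\{0\}$.

The subforest on $B\cup\{0\}\cup W$ thus has at least $2|W|$ edges. Being a forest, it has at most $|B|+|W|$ edges. Hence $|W|\le|B|$. Every path in the forest has its interior vertices in $B\cup\{0\}\cup W$.

**Step 4: the three cases.** Fix a node $v$ for which (a) and (b) fail, and omit $v$ from the notation. Let $x$ be any of the vectors $x^{u,v}$, $u\in L$. Call a vertex $u$ *weak* if $e^{-\theta_u}>\gamma^3$, and *strong* otherwise. Since $g(B)>\gamma$, all vertices of $B\cup\{0\}$ are weak.

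Suppose that $u$ is strong and not isolated in $\Gamma$. Then $u\notin B$, and some exchange $S'=\tilde B-i+u$ is likely. Accuracy gives $e^{-x(S')}\le2\gamma^3$ and $e^{-x(\tilde B)}\ge\gamma/2$. As $x\ge0$, this implies $e^{-x_u}\le4\gamma^2$. This holds for every choice of $x$, so
$$1-p^-_u\le4\gamma^2e^\gamma\le\gamma.\tag{4}$$
Since (b) fails, all nodes of $W$ are weak. Inequality (4) also proves (c) for every strong $u\in L\setminus U$, whatever the value of $r_{uv}\ge0$.

It remains to treat weak nodes. On them, put $d=\theta-x$. If a likely exchange has weak endpoints $i$ and $j$, then $g\ge\gamma^4$ at both $\tilde B$ and $\tilde B-i+j$. Taking logarithms in the accuracy bound shows that $|d(\tilde B)|$ and $|d(\tilde B-i+j)|$ are at most $2\zeta/\gamma^4$. Thus $|d_i-d_j|\le4\zeta/\gamma^4$. The interior vertices of forest paths are weak, so summing along a path gives
$$|d_u-d_w|\le\frac{4n\zeta}{\gamma^4}\le\gamma\tag{5}$$
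for all weak $u,w$ in the same component of $\Gamma$.

For weak $u$, let $\rho_u=\theta_u-\theta^-_u\ge0$. Given a weak $u\in L\setminus U$, choose $x$ with the smallest coordinate $x_u$. Then $\rho_u\le d_u+\gamma$, while $d_w\le\rho_w$ for every weak $w\in L$. There are three possibilities.

- *The node $u$ lies in some $A\in\mathcal A$.* Let $r_{A,v}$ be the minimum of $\rho_w$ over weak $w\in A$. (For a block with no weak node, set $r_{A,v}=0$.) By (5), $0\le\rho_u-r_{A,v}\le2\gamma$.

- *The node $u$ lies in no member of $\mathcal A$ and is connected to $0$ in $\Gamma$.* Since $d_0=0$, (5) gives $\rho_u\le2\gamma$.

- *Neither holds.* Then $u$ lies in the only block $A$ of $\hat G$, we have $|A|\ge2$, and $A$ is itself a component of $\Gamma$. This component contains an edge, so $B\cap A\neq\emptyset$. Use (5) to compare the nodes of $B\cap A$ with $u$, and the nodes of $B\setminus A$ with $0$. This gives
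$$|B\cap A|\,|d_u|\le|d(B)|+\frac{4n^2\zeta}{\gamma^4}\le\frac{5n^2\zeta}{\gamma^4}=\gamma .$$
Again $\rho_u\le2\gamma$.

In each case $|\theta_u-\theta^-_u-r_{uv}|\le2\gamma$. Since $1-e^{-y}$ is $1$-Lipschitz for $y\ge0$, (c) follows. ∎

### 8.3 Proof of Theorems 2 and 3

Fix $B$ and $W$ as in Theorem 1, and assign each node one type, (a), (b) or (c), that it satisfies. Set $r_{A,v}=0$ for nodes of types (a) and (b). In a coverage instance, give every candidate type (c) with $r_{A,v}=0$, which is valid because it has no incoming edges from other nodes.

Define the *reference network* by the hazards $\theta^-_{uv}+r_{uv}$, and let $\sigma^\circ$ be its objective. Let $T^*$ be optimal in the true network.

**Lemma 3.** *We have $\sigma^\circ(T)\le\sigma(T)+2\gamma n^3$ for all $T$, and*
$$\mathrm{OPT}\le\sigma(U)+\sigma(B)+\sigma^\circ(T^*\cup W)+3\gamma n^3 .$$

*Proof.* Couple the two live graphs by using one uniform random variable for each pair. No reference probability exceeds the true one by more than $2\gamma$. A union bound over pairs gives the first claim.

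Except with probability $2\gamma n^2+\gamma n\le3\gamma n^2$, all of the following hold:

- every node of type (a) is reached from $B$ in the true graph;
- every node of type (b) is reached from $W$ in the reference graph;
- the graphs agree on all pairs $(u,v)$ with $u\notin U$, $u\ne v$ and $v$ of type (c).

On this event, take a simple path from $T^*$ to a target $z$ in the true graph. Let $y$ be its last node that lies in $U$ or has type (a) or (b). If there is none, let $y$ be its first node.

If $y\in U$ or $y$ has type (a), then $z$ is reached from $U$ or from $B$ in the true graph. Otherwise $y$ is reached from $T^*\cup W$ in the reference graph, which also contains the rest of the path. Summing over targets proves the second claim. ∎

Next we show that the hedges account for the uncertified part of the reference network. The proof searches backward from a target, as in Borgs et al. (2014).

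**Lemma 4.** *If $b\ge1$ and $|T|\le bk$, then*
$$\sigma^\circ(T)\le\sigma^-(T)+\frac{b\omega}{2}\sum_{H\in\mathcal H}\sigma^\circ(H).$$

*Proof.* It suffices to prove the inequality for the probability of reaching one target $z$.

*Probabilistic coverage.* The extra hazards from a block $A$ increase this probability by at most
$$1-e^{-bk\,r_{A,z}}\le b(1-e^{-k\,r_{A,z}})\le b\Pr(H_A\text{ reaches }z).$$
Summing over $A$ proves the claim with $\omega=2$.

*General networks.* Generate the reference graph in two independent parts. First draw the *certified edges*, with probabilities $p^-$. Then, for each $A\in\mathcal A$ and each $v$, draw a Poisson number of *$A$-arcs* into $v$, with mean $|A|r_{A,v}$, and give each arc an independent uniform tail in $A$. By Poisson splitting, the union has the law of the reference graph.

Fix $A$. Search backward from $z$ by repeatedly examining an edge or arc whose head has been discovered, and then discovering its tail. When an $A$-arc is examined, its tail is uniform on $A$, given the past and all the certified edges. Let $M$ be the number of $A$-arcs examined, which is the number whose head can reach $z$. Put $F(\ell)=\Pr(M\ge\ell)$.

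We first bound the value of a hedge $H$ from below. Condition on the certified edges, and write $\Pr'$ for the conditional probability. Let $a=|C(H)\cap A|/|A|$. Call an examined $A$-arc a *hit* if its tail is in $C(H)$, and let $\pi$ be the conditional probability of some hit. Decomposing by the first hit gives, for every $\ell\ge1$,
$$\pi\ge a\sum_{i=1}^{\ell}{\Pr}'(M\ge i,\ \text{no hit among the first }i-1)\ge a\ell\big({\Pr}'(M\ge\ell)-\pi\big).$$
Hence $\pi\ge\frac12\min\{1,a\ell\}{\Pr}'(M\ge\ell)$. Both factors are nondecreasing in the certified edges, and a hit implies that $H$ reaches $z$. By Fact 2,
$$\Pr(H_{A,s}\text{ reaches }z)\ge\tfrac12\phi_{A,s}(H_{A,s})F(2^s).\tag{6}$$

We now bound the value of $T$ from above. Condition on $C(T)=C$, where $z\notin C$. This event depends only on certified edges with tails in $C$. Modify the backward search so that it ignores those edges and never discovers a node of $C$. The modified search is independent of the conditioning event. Before conditioning, it examines at most $M$ of the $A$-arcs, so the probability that it examines at least $i$ of them is at most $F(i)$.

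If $T$ reaches $z$, a path from $T$ to $z$ leaves $C$ for the last time. It does so along an $A$-arc for some $A$, because no certified edge leaves $C$. The modified search examines this arc. For a fixed $A$, now put $a=|C\cap A|/|A|$. For every $\ell\ge1$, the probability of examining an $A$-arc with tail in $C$ is at most
$$a\sum_{1\le i<\ell}F(i)+F(\ell).$$
Let $\ell$ be the smallest number in $\{1,2,4,\dots,2^{J_A}\}$ with $a\ell\ge1$, or $2^{J_A}$ if there is none. Since $F$ is nonincreasing, the bound is at most
$$\sum_{s<J_A}\min\{1,2^sa\}F(2^s)+F(2^{J_A}).$$

Average over $C$. By Fact 1, $\phi_{A,s}(T)\le2b\,\phi_{A,s}(H_{A,s})$. Also, any $k$-subset of $A$ has $\phi_{A,J_A}=1$, so $1\le2\phi_{A,J_A}(H_{A,J_A})$. By (6), the contribution of $A$ is therefore at most
$$4b\sum_{s=0}^{J_A}\Pr(H_{A,s}\text{ reaches }z).$$
Summing over $A$ and adding $\Pr(z\in C(T))$ proves the claim with $\omega=8$. ∎

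To finish, let $b=1+|B|/k$, so that $|T^*\cup W|\le bk$, and let $\Psi=\mathrm{OPT}-\sigma(U)-3\gamma n^3$. Lemmas 3 and 4 and Fact 1 give
$$\frac{\Psi}{b}\le\bar\sigma(B)+\mathrm{OPT}^-+\frac\omega2\sum_{H\in\mathcal H}\big(\sigma(H)+2\gamma n^3\big).$$
This holds with probability at least $1-\gamma$ over $B$, and the left side never exceeds $n$. By Assumption 1 and Jensen's inequality, $\mathbb E[1/b]\ge1/2$. If $\Psi\ge0$, averaging over $B$ yields
$$\Psi\le2\,\mathbb E_D\bar\sigma(S)+2\,\mathrm{OPT}^-+\omega\sum_{H\in\mathcal H}\big(\sigma(H)+2\gamma n^3\big)+2\gamma n .$$
If $\Psi<0$, this inequality is trivial.

We have $|\mathcal H|\le n$, because $J_A+1\le|A|$. We also have $\sigma^-\le\sigma$. Using Lemma 1, Step 3 of HPG, and Fact 1 for $U$, we obtain
$$\mathrm{OPT}\le\frac2N\sum_t\bar\sigma(S_t)+4\sigma(T_0)+\max\Big\{1,\frac{|U|}k\Big\}\bar\sigma(U)+\omega\sum_{H\in\mathcal H}\sigma(H)+20\gamma n^4 .$$
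The right side equals $Z\,\mathbb E\sigma(\hat T)+\varepsilon$, where
$$Z=6+\max\{1,|U|/k\}+\omega|\mathcal H|$$
is the total weight in Step 5.

Since $\hat G\supseteq G_\lambda$, we have $1+|U|/k+|\mathcal A|\le\kappa_\lambda$. For coverage, this gives $Z\le7\kappa_\lambda$. In general, $|\mathcal H|\le|\mathcal A|\log_2(4n/k)$, so $Z\le8\kappa_\lambda\log_2(4n/k)$. If $G_\lambda$ has at most one block, then so does $\hat G$. In that case $|U|\le k$ and $\mathcal H$ is empty, so $Z=7$. ∎

### 8.4 Proof of Theorem 4

Write $\kappa=\kappa_\lambda$. The claim is trivial if $\kappa\le7$, so assume $\kappa>7$. Note that $\kappa-1\le m$.

For each block $A$, let $k_A$ be a most likely value of $|S\cap A|$. If $S'$ is an independent copy of $S$, then by (1),
$$\Pr(|S\cap A|\ne k_A)\le\Pr(|S\cap A|\ne|S'\cap A|)\le2\,\mathrm{Var}\,|S\cap A|\le2\lambda m|A| .$$
Let $\mathcal E$ be the event that $|S_t\cap A|=k_A$ for all $t$ and all blocks $A$. Then
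$$\Pr(\mathcal E^c)\le2N\lambda m^2\le\frac2m\le\frac{2}{\kappa-1}.$$

Put $s_A=\min\{|A|,k\}$. Split the blocks according to whether $k_A=0$. One of the two families, call it $\mathcal F$, has $\sum_{A\in\mathcal F}s_A\ge k(\kappa-1)/2$.

For $A\in\mathcal F$, define an instance in which every node of $A$ has hazard
$$a_A=\frac{1}{k\max\{1,k_A\}}$$
to each of the $2km$ targets, and there are no other edges. Since $a_As_A\le1$, its optimum is
$$\mathrm{OPT}_A=|R|(1-e^{-a_As_A})\ge(1-1/e)|R|a_As_A\ge1 .$$
Its objective satisfies $\sigma_A(T)\le|R|a_A|T\cap A|$.

On $\mathcal E$, every target receives the same total hazard in all these instances. This hazard is $0$ in one family and $1/k$ in the other. The conditional law of the data, and hence of $\hat T$, is therefore the same for every $A\in\mathcal F$.

The blocks are disjoint and $|\hat T|\le k$, so some $A\in\mathcal F$ satisfies $\mathbb E[|\hat T\cap A|\mid\mathcal E]\le2s_A/(\kappa-1)$. On that instance,
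$$\frac{\mathbb E\,\sigma_A(\hat T)}{\mathrm{OPT}_A}\le\frac{2}{(1-1/e)(\kappa-1)}+\frac2{\kappa-1}\le\frac6{\kappa-1}\le\frac7\kappa .\qquad∎$$

### 8.5 Proof of Theorem 5

*(i)* Let $\mu_u=\mathbb E[\sigma(S)\mid u\in S]$. Monotonicity and subadditivity give
$$\max_u\mu_u\ge\max_u\sigma(\{u\})\ge\mathrm{OPT}/k.$$
For each $u$, average the observed number of reached targets over the cascades with $u\in S_t$. Choose a node $\hat u$ with the largest average, and output a uniformly random logged set that contains $\hat u$. This set is feasible.

With polynomially many cascades, Hoeffding's inequality shows that, with high probability and for every $u$, both the observed average and the corresponding average of $\sigma(S_t)$ are within $\varepsilon/3$ of $\mu_u$. The output then has expected value at least $\max_u\mu_u-\varepsilon$.

*(ii)* Split $k^2$ candidates into $k$ regions of size $k$, and independently seed one uniform node in each region. Then $|S|=k$, and every marginal is $1/k$. The generating polynomial is a product of linear forms with positive coefficients, so the distribution is strongly Rayleigh. It is therefore negatively associated, which implies the third assumption.

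Take $\lceil2/\varepsilon\rceil$ targets. Choose a region $A$, and give each of its nodes hazard $\varepsilon/k$ to every target. The law of the data does not depend on $A$, so $\mathbb E|\hat T\cap A|\le1$ for some $A$. For this choice,
$$\mathbb E\,\sigma(\hat T)\le\frac{|R|\varepsilon}{k},\qquad \mathrm{OPT}=|R|(1-e^{-\varepsilon})\ge\frac{|R|\varepsilon}{1+\varepsilon}\ge1 .$$

*(iii)* Let $L=R=V$ consist of the same $k^2$ nodes. Choose $A$ among the first $k/2$ regions, and give each of its nodes hazard $1/k$ to every node of the last $k/2$ regions. Every cascade ends after one step, and its law does not depend on $A$.

For some $A$ we have $\mathbb E|\hat T\cap A|\le2$, and hence
$$\mathbb E\,\sigma(\hat T)\le k+\frac{k^2}{2}\cdot\frac2k=2k.$$
Seeding $A$ gives $\mathrm{OPT}\ge(1-1/e)k^2/2$, so the ratio is at most $7/k$. ∎

## References

Anari N, Oveis Gharan S, Rezaei A (2016) Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. In: *Proc. COLT*.

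Auer P, Herbster M, Warmuth MK (1996) Exponentially many local minima for single neurons. In: *Advances in Neural Information Processing Systems 8*.

Balkanski E, Rubinstein A, Singer Y (2017) The limitations of optimization from samples. In: *Proc. STOC*. arXiv:1512.06238.

Borcea J, Brändén P, Liggett TM (2009) Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society* 22(2):521–567.

Borgs C, Brautbar M, Chayes J, Lucier B (2014) Maximizing social influence in nearly optimal time. In: *Proc. SODA*. arXiv:1212.0884.

Chen W, Sun X, Zhang J, Zhang Z (2020) Optimization from structured samples for coverage functions. In: *Proc. ICML*. arXiv:2007.02738.

Feder T, Mihail M (1992) Balanced matroids. In: *Proc. STOC*.

Harris TE (1960) A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56:13–20.

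Kempe D, Kleinberg J, Tardos É (2003) Maximizing the spread of influence through a social network. In: *Proc. KDD*.

Liu X, Dai X, Zuo J, Wang S, Joe-Wong C, Lui JCS, Chen W (2025) Offline learning for combinatorial multi-armed bandits. In: *Proc. ICML*.

Narasimhan H, Parkes DC, Singer Y (2015) Learnability of influence in networks. In: *Proc. NIPS*.

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14:265–294.

Netrapalli P, Sanghavi S (2012) Learning the graph of epidemic cascades. In: *Proc. SIGMETRICS*.

Spaeh F, Haris T, Ene A, Nguyen HL (2026) Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241.

Zhang Z, Chen W, Sun X, Zhang J (2021) Network inference and influence maximization from samples. arXiv:2106.03403. Preliminary version in *Proc. ICML*.
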